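# The Exact Minimax Risk of Surrogate-Guided Search in Offline Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline optimizers search for good designs by following the gradient of a learned surrogate. Hoang et al. (2024) proved that if the surrogate's gradient is accurate to within $\epsilon$, then $m$ ascent steps of size $\lambda$ lose at most $m\lambda\ell(1+\lambda\mu)^{m-1}\epsilon$ against ascent on the $\ell$-Lipschitz, $\mu$-smooth target. We show that the linear dependence on $\epsilon$ comes from the stopping rule. After a short random number of further steps, the expected loss is at most $\frac{\epsilon^2}{2\mu}\big((1+\lambda\mu)^{2m}-1\big)$, with no Lipschitz assumption. A refinement that uses $\ell$ is strictly below the earlier bound for all $m,\lambda,\mu$ and $\epsilon<\ell$. As the dimension grows, this refinement is the exact minimax risk, including its constant, over all procedures that make subexponentially many surrogate queries. A deterministic variant comes within a factor of ten using at most $m$ gradients. Finally, for small steps and small errors, unrestricted access to the surrogate lowers the optimal growth rate from $e^{2m\lambda\mu}$ to $e^{2m\lambda\mu/3}$.

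## 1. Introduction

When evaluating a molecule, material or device requires a laboratory experiment, a designer may have to work entirely from past measurements. A common strategy is to fit a differentiable surrogate to these measurements and improve an initial design by gradient ascent on it. Each step inherits the surrogate's gradient error, and the curvature of the objective can amplify that error in later steps.

Hoang et al. (2024) quantified this effect by comparing the surrogate search with the search that has the true gradient. Their main theorem bounds the difference in objective value by a quantity linear in the gradient error and exponential in the number of steps. It leaves two questions open. *First*, what is the smallest loss that any use of the surrogate can guarantee? *Second*, does a simple search attain it?

**Contributions.** We answer both questions under the hypotheses of that theorem.

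**1.** We determine the minimax risk of query-limited search in high dimension, with its exact constant. It is quadratic in the gradient error when that error is small (Theorem 3.2).

**2.** We determine the worst case of the unmodified search, exactly for small errors and within a factor of six in general (Theorem 3.3). We also find the optimal growth rate when the whole surrogate is available (Theorem 3.4).

**3.** We attain the minimax risk with GEO-STOP, which is gradient ascent with a geometric stopping time. We give two deterministic variants, and a bound that replaces the uniform gradient error by a mean squared error along the search path (Section 4).

## 2. Background and Problem Setup

**Target and Surrogate.** Fix an integer $m\ge1$, reals $\lambda,\mu>0$, and $0<\epsilon<\ell\le\infty$. A pair of differentiable functions $g,g_\phi:\mathbb R^d\to\mathbb R$ is *admissible* if, for all $x,x'$,
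$$
\|\nabla g(x)\|\le\ell,\qquad \|\nabla g(x)-\nabla g(x')\|\le\mu\|x-x'\|,\qquad \|\nabla g(x)-\nabla g_\phi(x)\|\le\epsilon .
$$
Norms are Euclidean. Taking $\ell=\infty$ drops the first condition, and we use $\infty\cdot0=0$. We exclude $\epsilon\ge\ell$ because a constant surrogate is then admissible for every target.

**Gradient-based Search.** From a common start $x_0=y_0$, define
$$
x_{k+1}=x_k+\lambda\nabla g(x_k),\qquad y_{k+1}=y_k+\lambda\nabla g_\phi(y_k).
$$
Throughout, we write
$$
h=\lambda\mu,\qquad \tau=mh,\qquad A=(1+h)^m,\qquad S_k=\lambda\sum_{i=0}^{k-1}(1+h)^i=\frac{(1+h)^k-1}{\mu}.
$$
Theorem 3.2 of Hoang et al. (2024) states that
$$
\mathfrak G_{m,\lambda}\triangleq\sup_{x_0}|g(x_m)-g(y_m)|\le m\lambda\ell(1+h)^{m-1}\epsilon. \tag{1}
$$

**General Search Procedures.** A *procedure with budget $N$* knows $x_0$ and the parameters above. It queries $(g_\phi,\nabla g_\phi)$ at adaptively chosen points and returns any design $\hat x\in\mathbb R^d$. It may be randomized, and its expected number of queries must be at most $N$ on every admissible pair. Budget $N=\infty$ means that the entire function $g_\phi$ is given.

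**Q1.** How close to the benchmark value $g(x_m)$ can such a procedure be guaranteed to come? See Section 3.

**Q2.** Which procedure achieves this guarantee, and at what cost? See Section 4.

## 3. Theoretical Analysis

**Optimization Risk.** We keep the benchmark of (1). Since the aim is to maximize $g$, we do not penalize a design for exceeding it.

**Definition 3.1.** The *risk* of a procedure on $(g,g_\phi,x_0)$ is $g(x_m)-\mathbb E\,g(\hat x)$. The *minimax risk* $\mathfrak M(d,N)$ is the infimum, over procedures with budget $N$, of the supremum of the risk over admissible pairs and starting points in $\mathbb R^d$.

The answer to Q1 is given by a scalar recursion. Define
$$
D_0=0,\qquad D_{k+1}=D_k+\lambda\min\{\ell,\epsilon+\mu D_k\},\qquad D=D_m,\qquad V=\int_0^{D}\min\{\ell,\epsilon+\mu r\}\,dr. \tag{2}
$$

**Theorem 3.2 (Exact minimax optimization risk).**

(a) *In every dimension, Algorithm 1 has budget $2m+1$ and risk at most $V$. Moreover,*
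$$
V\le\frac{\epsilon^2}{2\mu}\Big((1+\lambda\mu)^{2m}-1\Big), \tag{3}
$$
*with equality when $\epsilon A\le\ell$.*

(b) *Let $\gamma\in(0,1)$ and $K=(1+2\tau)^2/\tau$. If $d\ge \frac{8K^2}{\gamma^2}\log\frac{4K(N+1)}{\gamma}$, then*
$$
\mathfrak M(d,N)\ge(1-\gamma)V .
$$
*This holds even if the surrogate must also be $\ell$-Lipschitz and $\mu$-smooth.*

*In particular, $\mathfrak M(d,N)\to V$ as $d\to\infty$ whenever $N\ge 2m+1$ and $\log N=o(d)$.*

The proof is in Appendix A. To compare with (1), note that (2) gives $m\lambda\epsilon\le D\le\epsilon S_m$. Therefore
$$
m\lambda\epsilon^2\le\epsilon D\le V<\ell D\le\ell\epsilon S_m\le m\lambda\ell(1+h)^{m-1}\epsilon . \tag{4}
$$
The new guarantee is thus always smaller, and its ratio to (1) tends to zero with $\epsilon$. For example, take $m=150$, $\lambda=\epsilon=0.01$ and $\ell=\mu=1$. Then (1) is about $0.066$, while $V$ is about $0.00094$.

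The next theorem shows that no analysis of the unmodified output $y_m$ can give this improvement.

**Theorem 3.3 (Worst-case gap of the unmodified search).** *Let $\ell<\infty$, and let $W$ be the supremum of $\mathfrak G_{m,\lambda}$ over admissible pairs. In every dimension,*
$$
\tfrac12\ell D\le W\le\ell\min\{\epsilon S_m,\,3D\}.
$$
*If $\epsilon S_m\le\lambda\ell$, then $W=\ell\epsilon S_m$. Both lower bounds also hold for the signed risk $g(x_m)-g(y_m)$.*

See Appendix B. The upper bound $\ell\epsilon S_m$ is the classical discrete Grönwall estimate.

**Remark.** Theorem 3.2 departs from (1) in two ways: it changes the output, and it drops the absolute value. Theorem 3.3 shows that the first change is needed for a quadratic bound. The second is needed too. For $\epsilon<\ell/2$, the surrogate $(\ell-\epsilon)t$ on $\mathbb R$ is admissible for both targets $\ell t$ and $(\ell-2\epsilon)t$. Their benchmark points are $2m\lambda\epsilon$ apart. Hence every procedure has expected absolute gap at least $(\ell-2\epsilon)m\lambda\epsilon$ on one of them.

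Part of the exponential growth in (3) is due to the query limit. We can identify how much.

**Theorem 3.4 (Risk with unrestricted access to the surrogate).** *Suppose $h<1$ and $\ell\ge2\epsilon A$. Put*
$$
\theta=\frac{-2\log(1-h)}{\log(1+h)-2\log(1-h)},\qquad X=(1+h)^{\lfloor\theta m\rfloor}.
$$
*Then, in every dimension,*
$$
\frac{3\epsilon^2}{2\mu}(X-1)\le\mathfrak M(d,\infty)\le\frac{8\epsilon^2}{\mu}X .
$$

The proof is in Appendix C. As $h\to0$, we have $\theta\to2/3$. Table 1 collects the resulting rates.

| Output | Worst-case risk | Status |
|---|---|---|
| $y_m$ (Hoang et al., 2024) | $\frac{\ell\epsilon}{\mu}\,\tau e^{\tau}$ | upper bound |
| $y_m$ (Theorem 3.3) | $\frac{\ell\epsilon}{\mu}(e^{\tau}-1)$ | exact |
| Best query-limited procedure (Theorem 3.2) | $\frac{\epsilon^2}{2\mu}(e^{2\tau}-1)$ | exact as $d\to\infty$ |
| Best unrestricted procedure (Theorem 3.4) | $\frac{\epsilon^2}{\mu}e^{2\tau/3}$ | up to absolute constants |

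*Table 1. Risk for sufficiently small $\epsilon$. Coefficients are shown in the limit $h\to0$ with $\tau\ge1$ fixed.*

## 4. Practical Algorithm: GEO-STOP

We now answer Q2. The surrogate iterate can lose a first-order amount only where the target is steep. In that case a few more steps gain enough to cover the loss. The following lemma makes this trade-off precise.

**Lemma 4.1 (Geometric stopping).** *Let $g$ be $\mu$-smooth, $s>0$ and $0<\eta\le\min\{1/\mu,s\}$. Let $w_{j+1}=w_j+\eta(\nabla g(w_j)+e_j)$ for arbitrary vectors $e_j$. Set*
$$
\rho=\frac{1-\eta/s}{1+\eta\mu},\qquad \omega_j=(1-\rho)\rho^{j-1}\quad(j\ge1), \tag{5}
$$
*with $0^0=1$. For every $z\in\mathbb R^d$ and $M\ge1$,*
$$
\sum_{j=1}^M\omega_j\big(g(z)-g(w_j)\big)\le\frac12\Big(\mu+\frac1s\Big)\|z-w_0\|^2+\frac s2\sum_{j=1}^M\omega_j\|e_{j-1}\|^2. \tag{6}
$$
*This also holds for $M=\infty$ if the right side is finite.*

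To set the parameters, let $n$ be the first $k\le m$ with $\epsilon(1+h)^k\ge\ell$, or $n=m$ if there is none. Then $n\ge1$. Let $R=\min\{\epsilon S_m,(\ell-\epsilon)/\mu\}$. Solving (2) gives
$$
D=\epsilon S_n+(m-n)\lambda\ell\ \ge R,\qquad V=\epsilon R+\tfrac\mu2R^2+\ell(D-R). \tag{7}
$$

> **Algorithm 1 (GEO-STOP).** Input: $g_\phi$, $x_0$ and the parameters.
> 1. Take $n$ surrogate ascent steps of size $\lambda$, reaching $y_n$.
> 2. Set $s=R/\epsilon$ and $\eta=\min\{\lambda,1/\mu,s\}$.
> 3. Draw $J\ge1$ with $\Pr(J=j)=\omega_j$, as in (5).
> 4. Take $J$ more surrogate ascent steps of size $\eta$ and return the last iterate.

With $\ell=\infty$, we have $n=m$ and $s=S_m$. This version attains the right side of (3) without knowing $\epsilon$. If also $h\le1$, its output is simply $y_{m+J}$.

**Practical Considerations.** Randomization and the extra queries matter only for the constant.

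**Theorem 4.2 (Deterministic variants).**

(a) *If $h\le1/2$, the design $\hat x=y_{n-1}+\big(\lambda+\frac{R}{\epsilon+2\mu R}\big)\nabla g_\phi(y_{n-1})$ uses $n\le m$ gradients and has risk at most $10V$.*

(b) *If $h\le1$, the ordinary iterate $y_{2m}$ has risk at most $4V$.*

A trained surrogate is rarely accurate everywhere. The constant in (3) survives when we measure only a weighted mean squared error at the points of the search path.

**Theorem 4.3 (Generalized risk bound).** *Let $g$ be $\mu$-smooth, let $g_\phi$ be any differentiable function, and suppose $h\le1$. Draw $J$ from (5) with $\eta=\lambda$ and $s=S_m$. Define probability weights*
$$
\pi_k=\frac{A}{A+1}\cdot\frac{\lambda(1+h)^{m-1-k}}{S_m}\quad(0\le k<m),\qquad \pi_{m+j}=\frac{\omega_{j+1}}{A+1}\quad(j\ge0).
$$
*Whenever the sum below is finite,*
$$
g(x_m)-\mathbb E\,g(y_{m+J})\le\frac{A^2-1}{2\mu}\sum_{k\ge0}\pi_k\|\nabla g(y_k)-\nabla g_\phi(y_k)\|^2 .
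$$

Both theorems are proved in Appendix D.

**Complexity Analysis.** From (5),
$$
\mathbb EJ=\frac1{1-\rho}=\frac{(1+\eta\mu)\,s}{\eta\,(1+\mu s)}.
$$
This equals $1$ if $\eta=s$ and is below $2$ if $\eta=1/\mu$. It is increasing in $s$, so for $\eta=\lambda$ and $s\le S_m$,
$$
\frac{1}{1-\rho}\le\sum_{i=0}^{m-1}(1+h)^{-i}\le\min\{m,\,1+1/h\}. \tag{8}
$$
Algorithm 1 therefore uses at most $m+\max\{2,m\}\le2m+1$ gradients in expectation.

## 5. Related Work

**Guarantees for Offline Optimization.** The closest result is (1), and we owe the setting and the benchmark to Hoang et al. (2024). Their Theorem 4.1 adds a value-matching term but remains linear in the gradient error. Lyu et al. (2026) bound a ranking error under distribution shift. Qian et al. (2026) require accuracy only along the optimizer's trajectory, and obtain guarantees for submodular and convex problems. Theorem 4.3 localizes the error in the same way for general smooth targets. Bounja et al. (2026) compute exact worst-case losses of surrogate near-minimizers under strong convexity, from information about function values. The procedure behind Theorem 3.4 is a form of pessimism, a principle used in this area by Trabucco et al. (2021).

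**Inexact First-order Methods.** Gradient errors have been studied through convex suboptimality (Schmidt et al., 2011; Devolder et al., 2014), nonconvex stationarity (Shyam and Bullins, 2026), and the distance between two runs (Ahn et al., 2022). Our criterion is the value reached by exact gradient ascent on a possibly nonconcave target. We know of no earlier minimax result for it.

Several of our tools are established. Lemma 4.1 starts from the usual three-point inequality (see Beck and Teboulle, 2009). Telescoping through a geometric number of steps is an idea of Lei and Jordan (2017). Optimizing (6) over $z$ produces a Moreau envelope, which Davis and Drusvyatskiy (2019) use to analyze weakly convex problems. Hiding a random direction is a standard way to prove oracle lower bounds (Nemirovski and Yudin, 1983; Carmon et al., 2020).

## 6. Conclusion

A surrogate with gradient error $\epsilon$ is enough to come within $O(\epsilon^2)$ of the value reached by true gradient ascent. Geometric stopping achieves the best possible constant among query-limited procedures in high dimension. Exponential growth with the search horizon remains even with full access to the surrogate, but for small steps its exponent is three times smaller.

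## Appendix A. Proof of Theorem 3.2

We repeatedly use the smoothness inequality
$$
|g(x')-g(x)-\langle\nabla g(x),x'-x\rangle|\le\tfrac\mu2\|x'-x\|^2. \tag{9}
$$

### A.1 Proof of Lemma 4.1

Write $q=\nabla g(w_j)$, $\delta=w_{j+1}-w_j$ and $r_j=\|z-w_j\|$. Apply (9) at $w_j$ to bound $g(z)$ from above and $g(w_{j+1})$ from below. Subtracting,
$$
g(z)-g(w_{j+1})\le\langle q,z-w_{j+1}\rangle+\tfrac\mu2r_j^2+\tfrac\mu2\|\delta\|^2 .
$$
Now $q=\delta/\eta-e_j$, and
$$
2\langle\delta,z-w_{j+1}\rangle=r_j^2-r_{j+1}^2-\|\delta\|^2,\qquad -\langle e_j,z-w_{j+1}\rangle\le\frac s2\|e_j\|^2+\frac{r_{j+1}^2}{2s}.
$$
The total coefficient of $\|\delta\|^2$ is $\frac12(\mu-1/\eta)\le0$. Dropping that term gives
$$
g(z)-g(w_{j+1})\le\frac{1+\eta\mu}{2\eta}\big(r_j^2-\rho\, r_{j+1}^2\big)+\frac s2\|e_j\|^2 .
$$
Multiply by $\omega_{j+1}=(1-\rho)\rho^j$ and sum over $0\le j<M$. The distance terms telescope. Since $(1-\rho)(1+\eta\mu)/\eta=\mu+1/s$, this proves (6).

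For $M=\infty$, note that (9) and $\eta\mu\le1$ give
$$
g(w_{j+1})-g(w_j)\ge\eta\langle q,q+e_j\rangle-\tfrac\eta2\|q+e_j\|^2=\tfrac\eta2\big(\|q\|^2-\|e_j\|^2\big)\ge-\tfrac\eta2\|e_j\|^2. \tag{10}
$$
Also $\sum_{j\ge1}\omega_j\sum_{i<j}\|e_i\|^2=\sum_{i\ge0}\rho^i\|e_i\|^2$, which is finite by assumption. So the positive parts of the terms on the left of (6) are summable, and we may let $M\to\infty$. ∎

### A.2 The upper bound

Let $\epsilon_i=\|\nabla g(y_i)-\nabla g_\phi(y_i)\|$. Smoothness gives $\|x_{i+1}-y_{i+1}\|\le(1+h)\|x_i-y_i\|+\lambda\epsilon_i$. Hence
$$
\|x_k-y_k\|\le\lambda\sum_{i<k}(1+h)^{k-1-i}\epsilon_i\le\epsilon S_k. \tag{11}
$$
Each target step has length at most $\lambda\ell$, so (7) gives $\|x_m-y_n\|\le D$. Let $z$ be the projection of $x_m$ onto the closed ball of radius $R$ about $y_n$. Then
$$
\|z-y_n\|\le R,\qquad g(x_m)\le g(z)+\ell(D-R). \tag{12}
$$
Apply Lemma 4.1 with $w_0=y_n$, $s=R/\epsilon$ and $M=\infty$. The output of Algorithm 1 satisfies
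$$
g(z)-\mathbb E\,g(\hat x)\le\frac12\Big(\mu+\frac\epsilon R\Big)R^2+\frac{\epsilon R}{2}=\epsilon R+\frac\mu2R^2 .
$$
By (12) and (7), its risk is at most $V$. Its budget was computed in Section 4.

Finally,
$$
V\le\int_0^{\epsilon S_m}(\epsilon+\mu r)\,dr=\frac{\epsilon^2(A^2-1)}{2\mu}.
$$
If $\epsilon A\le\ell$, every minimum in (2) equals its second argument, so equality holds. This proves (a). ∎

### A.3 The lower bound

We build a surrogate that vanishes outside a random cone. The target is a small translate of it.

**A scalar profile.** Put $a=\epsilon/\mu$ and $t_k=a+D_k$. Define
$$
f(t)=\begin{cases}0,&t\le0,\\ \min\{\ell,\mu t\},&0\le t\le t_m,\\ \max\{0,\,f(t_m)-\frac\mu2(t-t_m)\},&t> t_m,\end{cases}\qquad F(t)=\int_0^tf(r)\,dr .
$$
By (2), we have $t_{k+1}=t_k+\lambda f(t_k)$ for $k<m$, and $F(t_m)-F(a)=V$. Also $F(a)=\epsilon^2/(2\mu)\le V/(2\tau)$ by (4). Since $f(t_m)^2=2\int_0^{t_m}ff'\le2\mu F(t_m)$, we obtain
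$$
F(t_m)\le\frac{1+2\tau}{2\tau}V,\qquad \max F=F(t_m)+\frac{f(t_m)^2}{\mu}\le3F(t_m). \tag{13}
$$

**The instance.** Let $c=\gamma/(2K)$. Since $K\ge8$, we have $c\le1/2$. For a unit vector $v$, set
$$
u(x)=\langle v,x\rangle-c\|x\|,\qquad g_\phi(x)=F(u(x)),\qquad g(x)=g_\phi(x+av),\qquad x_0=0,
$$
and let $C_v=\{x:u(x)>0\}$.

**Admissibility.** For $x\in C_v$, write $\bar x=x/\|x\|$. Then
$$
\|\nabla u(x)\|^2=1-2c\langle v,\bar x\rangle+c^2\le1,\qquad \nabla^2u(x)=-\frac{c}{\|x\|}(I-\bar x\bar x^\top),\qquad 0\le f(u(x))\le\mu\|x\| .
$$
The function $g_\phi$ is $C^1$ away from the origin by the chain rule. It is $C^1$ at the origin because $0\le g_\phi(x)\le\frac\mu2\|x\|^2$ and $\|\nabla g_\phi(x)\|\le\mu\|x\|$. Its gradient has norm at most $\ell$. Both $g_\phi$ and $\nabla g_\phi$ vanish outside $C_v$.

Away from the origin, $\nabla g_\phi$ is locally Lipschitz. Level sets of $u$ are null, and $-\mu/2\le f'\le\mu$ off finitely many points. Thus, almost everywhere in $C_v$,
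$$
-(\tfrac12+c)\mu I\ \preceq\ \nabla^2g_\phi=f'(u)\nabla u\nabla u^\top+f(u)\nabla^2u\ \preceq\ \mu I .
$$
It follows that $\nabla g_\phi$ is $\mu$-Lipschitz on every segment avoiding the origin, and by continuity on every segment. So $g_\phi$ and its translate $g$ are both $\ell$-Lipschitz and $\mu$-smooth. Their gradients differ by at most $\mu a=\epsilon$.

**The benchmark is high.** The points $x_k+av$ remain positive multiples of $v$. The values $u_k=u(x_k+av)$ satisfy
$$
u_0=(1-c)a,\qquad u_{k+1}=u_k+\lambda(1-c)^2f(u_k).
$$
We claim that $\beta_kt_k\le u_k\le t_k$ for $k\le m$, where $\beta_k=(1-c)\big(1-\frac{2ch}{1+h}\big)^k$.

On $[0,t_m]$, the function $f$ is nondecreasing and concave, with $f(0)=0$. Monotonicity gives $u_k\le t_k$ by induction. Concavity gives $f(\beta t)\ge\beta f(t)$, and hence $F(\beta t)\ge\beta^2F(t)$, for $\beta\in[0,1]$ and $t\in[0,t_m]$. Moreover, $\lambda f(t_k)\le ht_k$ implies $\lambda f(t_k)\le\frac h{1+h}t_{k+1}$. Inductively,
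$$
u_{k+1}\ge\beta_k\big(t_k+(1-2c)\lambda f(t_k)\big)=\beta_k\big(t_{k+1}-2c\lambda f(t_k)\big)\ge\beta_{k+1}t_{k+1},
$$
which proves the claim. Since $\beta_m\ge1-c(1+2\tau)$ and $\beta_m^2\ge2\beta_m-1$,
$$
g(x_m)=F(u_m)\ge\big(1-2c(1+2\tau)\big)F(t_m). \tag{14}
$$

**The procedure misses the cone.** The function $\max\{u,0\}$ is $1$-Lipschitz, because $\|\nabla u\|\le1$ on $C_v$. So $x\notin C_v$ implies $u(x+av)\le a$, and therefore $g(x)\le F(a)$.

Fix a procedure with budget $N$ and run it on the zero surrogate, which is admissible for the zero target. Let $Z$ be the random set consisting of its queries and its output. Then $\mathbb E|Z|\le N+1$.

We use the spherical cap bound (Ball, 1997, Lemma 2.2): if $v$ is uniform on the unit sphere and $x$ is fixed, then $\Pr(\langle v,x\rangle>c\|x\|)\le e^{-c^2d/2}$. Take $v$ independent of $Z$ and apply a union bound. By averaging, there is a fixed $v$ for which
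$$
p\triangleq\Pr(Z\cap C_v\ne\emptyset)\le(N+1)e^{-c^2d/2}\le\frac{\gamma}{4K}.
$$

Now run the procedure on the corresponding $g_\phi$ with the same random seed. If $Z\cap C_v=\emptyset$, every answer is zero and the two runs coincide. The output then lies outside $C_v$. By (13), this gives $\mathbb E\,g(\hat x)\le F(a)+3pF(t_m)$. Combining with (14) and (13),
$$
g(x_m)-\mathbb E\,g(\hat x)\ge V-\big(2c(1+2\tau)+3p\big)F(t_m)\ge(1-Kc-2Kp)V\ge(1-\gamma)V .
$$
This proves (b). ∎

## Appendix B. Proof of Theorem 3.3

**Upper bounds.** By (11), $\|x_m-y_m\|\le\epsilon S_m$. After step $n$, each step increases $\|x_k-y_k\|$ by at most $\lambda(2\ell+\epsilon)\le3\lambda\ell$. So (7) also gives $\|x_m-y_m\|\le3D$. Multiplying by $\ell$ proves both bounds.

**Lower bounds.** It suffices to treat $d=1$, since the functions can ignore the other coordinates. Let
$$
g'(t)=\min\{\ell,\mu\max\{t,0\}\},\qquad g_\phi(t)=g(t)-\epsilon t .
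$$
This pair is admissible. If $\mu x_0\ge\epsilon$ and $(1+h)^{m-1}\mu x_0\le\ell$, then induction gives, for $k\le m$,
$$
x_k=(1+h)^kx_0,\qquad \mu y_k=\epsilon+(1+h)^k(\mu x_0-\epsilon),\qquad x_k-y_k=\epsilon S_k. \tag{15}
$$

Suppose first that $\epsilon A\ge\ell$, and start at $x_0=\epsilon/\mu$. Then $y_k=x_0$ and $x_k=x_0+D_k$, so the risk equals $V$. The integrand in (2) is concave, nonnegative, and equal to $\ell$ at $r=D$. Hence $V\ge\ell D/2$.

Suppose instead that $\epsilon A<\ell$, and start at $x_0=\ell/(\mu A)$. By (15), $x_m=\ell/\mu$ and $y_m=x_m-D>0$. The risk is $\ell D-\mu D^2/2\ge\ell D/2$.

For the exact value, assume $\epsilon S_m\le\lambda\ell$, which is equivalent to $\epsilon(A-1)\le h\ell$. Choose $\mu x_0=\epsilon+(\ell-\epsilon)/A$. Then
$$
(1+h)^{m-1}\mu x_0=\frac{\epsilon(A-1)+\ell}{1+h}\le\ell .
$$
So (15) applies and gives $y_m=\ell/\mu$. Since $g'=\ell$ on $[y_m,x_m]$, the risk is exactly $\ell\epsilon S_m$. ∎

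## Appendix C. Proof of Theorem 3.4

Let $k_*=\lfloor\theta m\rfloor$. By the definition of $\theta$, this is the largest integer $k$ with $(1+h)^k\le(1-h)^{-2(m-k)}$, and $0\le k_*<m$.

**Upper bound.** Put $k=k_*+1$ and $B=(1-h)^{-(m-k)}$, so that $B^2<(1+h)^k$. Define
$$
P=\|\nabla g(x_m)\|,\qquad z=x_m+\nabla g(x_m)/\mu .
$$
By (9), $g(z)\ge g(x_m)+P^2/(2\mu)$. Smoothness also gives $\|\nabla g(x_{i+1})\|\ge(1-h)\|\nabla g(x_i)\|$. Summing the step lengths from $x_k$ to $z$ and using (11),
$$
\|z-y_k\|\le\epsilon S_k+\lambda P\sum_{i=1}^{m-k}(1-h)^{-i}+\frac P\mu=\epsilon S_k+\frac{BP}{\mu}. \tag{16}
$$
Again by (11), $P\le\bar P\triangleq\|\nabla g_\phi(y_m)\|+\epsilon A$, and $\bar P$ is known to the procedure.

Let $\hat x$ maximize $g_\phi(x)-\epsilon\|x-y_k\|$ over the closed ball of radius $\epsilon S_k+B\bar P/\mu$ about $y_k$. This ball contains $z$. Since $g-g_\phi$ is $\epsilon$-Lipschitz,
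$$
g(z)-g(\hat x)\le g_\phi(z)-g_\phi(\hat x)+\epsilon\|z-y_k\|+\epsilon\|\hat x-y_k\|\le2\epsilon\|z-y_k\| .
$$
Using (16) and maximizing over $P$,
$$
g(x_m)-g(\hat x)\le2\epsilon^2S_k+\frac{2\epsilon BP}{\mu}-\frac{P^2}{2\mu}\le\frac{2\epsilon^2}{\mu}\big((1+h)^k+B^2\big)\le\frac{8\epsilon^2}{\mu}X .
$$

**Lower bound.** Again take $d=1$, and start at $x_0=0$. Put $L=\epsilon S_{k_*}=\epsilon(X-1)/\mu$. Let $g_\phi$ be the even function with $g_\phi(0)=0$ and
$$
g_\phi'(t)=\max\{-\epsilon,\ \mu\min\{t,2L-t\}\}\qquad(t\ge0).
$$
Its maximum value is $g_\phi(2L)=\mu L^2$. The targets $g_\pm(t)=g_\phi(t)\pm\epsilon t$ are $\mu$-smooth and bounded above, and $|g_\pm'|\le\epsilon\max\{X,2\}\le\ell$. Both are therefore admissible with $g_\phi$.

Ascent on $g_+$ gives $x_i=\epsilon S_i$ for $i\le k_*$. At step $k_*$ it reaches $L$, where the derivative is $\epsilon X$. Let $b=2L+\epsilon/\mu$. On $[L,b]$ we have $g_+'(t)=\mu(b-t)$. The later iterates therefore stay in this interval, and each step multiplies the derivative by $1-h$. By the choice of $k_*$,
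$$
g_+'(x_m)^2=\epsilon^2X^2(1-h)^{2(m-k_*)}\le\epsilon^2X .
$$
Since $g_+(b)=\mu L^2+2\epsilon L+\epsilon^2/(2\mu)$, we get
$$
g_+(x_m)=g_+(b)-\frac{g_+'(x_m)^2}{2\mu}\ge\mu L^2+\frac{3\epsilon^2}{2\mu}(X-1).
$$
By symmetry, $g_-$ has the same benchmark value. The output of any procedure has the same law under both targets, and $\frac12\big(g_+(\hat x)+g_-(\hat x)\big)=g_\phi(\hat x)\le\mu L^2$. So one of the two risks is at least $\frac{3\epsilon^2}{2\mu}(X-1)$. ∎

## Appendix D. Proofs of Theorems 4.2 and 4.3

**Theorem 4.2(a).** Let $z$ be as in (12). Put $Q=\epsilon R+\mu R^2/2$ and $\eta=R/(\epsilon+2\mu R)$, so that $\eta\mu\le1/2$ and $\eta\epsilon\le R$. Write $\hat q=\nabla g_\phi(y_{n-1})$, $P=\|\hat q\|$ and $q=\nabla g(y_n)$.

We have $\|q-\hat q\|\le\epsilon+hP\le\epsilon+P/2$. Hence $\|q\|\le\epsilon+3P/2$ and $\langle q,\hat q\rangle\ge P^2/2-\epsilon P$. Since $\hat x=y_n+\eta\hat q$, applying (9) twice at $y_n$ gives
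$$
g(z)-g(\hat x)\le\|q\|R+\frac\mu2R^2-\eta\langle q,\hat q\rangle+\frac{\mu\eta^2}{2}P^2\le Q+\Big(\frac32R+\eta\epsilon\Big)P-\frac\eta4P^2 .
$$
The last two terms sum to at most
$$
\frac{(\frac32R+\eta\epsilon)^2}{\eta}\le\frac{25}{4}\epsilon R+\frac92\mu R^2\le9Q .
$$
By (12), the risk is at most $10Q+\ell(D-R)\le10V$. ∎

**Theorem 4.2(b).** Apply Lemma 4.1 with $z$ from (12) and
$$
w_j=y_{n+j},\qquad \eta=\lambda,\qquad s=\max\{\lambda,R/\epsilon\},\qquad M=2m-n\ge m .
$$
Here $R\le\epsilon s\le D$, so $s\le S_m$ and $\epsilon^2s\le V$ by (4). Then (6) and (12) give
$$
\sum_{j=1}^M\omega_j\big(g(x_m)-g(w_j)\big)\le\frac\mu2R^2+\frac{\epsilon R}2+\frac V2+\ell(D-R)\le\frac32V .
$$
By (8), the weights sum to $1-\rho^M\ge1-(1-1/m)^m>1/2$. So some $j\le M$ has $g(x_m)-g(w_j)\le3V$. By (10) and (4), the remaining steps up to $w_M=y_{2m}$ lose at most $M\lambda\epsilon^2/2\le m\lambda\epsilon^2\le V$. ∎

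**Theorem 4.3.** The first inequality in (11) uses only smoothness. By Cauchy–Schwarz, it gives
$$
\|x_m-y_m\|^2\le S_m\,\lambda\sum_{k<m}(1+h)^{m-1-k}\epsilon_k^2 .
$$
Apply Lemma 4.1 with $z=x_m$, $w_j=y_{m+j}$, $\eta=\lambda$ and $s=S_m$. Since $\mu+1/S_m=A/S_m$,
$$
g(x_m)-\mathbb E\,g(y_{m+J})\le\frac{A\lambda}2\sum_{k<m}(1+h)^{m-1-k}\epsilon_k^2+\frac{S_m}2\sum_{j\ge0}\omega_{j+1}\epsilon_{m+j}^2=\frac{(A+1)S_m}{2}\sum_{k\ge0}\pi_k\epsilon_k^2 .
$$
The claim follows from $(A+1)S_m=(A^2-1)/\mu$. ∎

## Appendix E. Limitation

Like (1), our results take the gradient error as given and concern unconstrained search. They do not say how much offline data is needed to achieve that error. The exact constant in Theorem 3.2 concerns expected signed risk, and the matching lower bound requires high dimension. We have not determined the minimax risk for budgets between those of Theorems 3.2 and 3.4, and we report no experiments.
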